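\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\journal{}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}

\title{The cost of exploring with nonnegative actions in scalar-state stochastic linear--quadratic control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Recent learning methods for stochastic linear--quadratic control with nonnegative controls constrain only the mean of the randomized action. We determine the cost of keeping every sampled action nonnegative, for a scalar state $x$, constant coefficients, and an action covariance prescribed as $\tau x^2\Psi$. The two formulations have the same finite-horizon value for every problem if and only if $\Psi$ is completely positive. Otherwise exploration can cost order $\sqrt\tau$ instead of order $\tau$ as $\tau\downarrow0$, and we identify the coefficient. With $n$ controls, its worst case equals the first-order cost of raising every action by $\sqrt{\log n}+o(1)$ standard deviations. Under control--cost compatibility, the difference between the two values has exact order $\tau^{1/2}$, $\tau^{2/3}$, $\tau$, or $\tau^2$, or is eventually zero, and we characterize each case. On an infinite horizon, a two-control example has finite value under the mean constraint and infinite value with nonnegative actions.
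\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A stochastic linear--quadratic (LQ) problem with a scalar state remains explicitly solvable when its control is confined to a cone. Two Riccati equations, one for each sign of the state, replace the usual single equation. This was shown for mean--variance investment without short sales by \citet{LiZhouLim2002}, for random coefficients by \citet{HuZhou2005}, and for more general linear constraints by \citet{WuEtAl2020}.

When the coefficients are unknown, reinforcement learning randomizes the action to collect information \citep{WZZ2020}. Gaussian randomization is convenient, but it leaves the cone. \citet{LiWangZhou2026} and \citet{WuEtAl2026} therefore require only the mean action to be nonnegative, and they prescribe the covariance. With covariance $x^2\Psi$ at state $x$, \citet{WuEtAl2026} solve the resulting auxiliary problem on finite and infinite horizons. Under a compatibility condition between costs and dynamics, they show that its optimal mean is the optimal feedback of the original problem.

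An investor who may not sell short, however, may not do so while exploring either. We ask how much of this theory survives when each sampled action must be nonnegative. The obstruction is already visible with two controls. Nonnegative variables with covariance $-\tau$ have means whose product is at least $\tau$. If the optimal control is zero, the mean must therefore move by order $\sqrt\tau$, and the Lagrange multipliers charge for this move at first order. Negative covariances arise naturally. In the unconstrained problem without a control cost, entropy regularization selects a covariance proportional to the inverse of the control noise matrix \citep[Section~2]{HJZ2025}. Two positively correlated assets are then explored with negatively correlated actions.

Our results concern a scalar state, constant coefficients, and the exactly prescribed covariance $\tau x^2\Psi$. They hold under the convexity and nondegeneracy conditions of Assumption~\ref{ass:basic}.
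\begin{enumerate}
\item \textbf{Exactness and a square-root law.}
The mean constraint gives the correct finite-horizon value for every problem exactly when $\Psi$ is completely positive. For general $\Psi$ we find the coefficient of $\sqrt\tau$ in the cost of exploration (Theorems~\ref{thm:value} and~\ref{thm:sqrt}).
\item \textbf{All possible orders of the gap.}
Under compatibility, the gap between the two values has order $\tau^{1/2}$, $\tau^{2/3}$, $\tau$, or $\tau^2$, or vanishes for small $\tau$. No other behavior occurs for any number of controls (Theorem~\ref{thm:five}).
\item \textbf{Sharp dependence on the number of controls.}
In units of standard deviations, the worst coefficient of $\sqrt\tau$ is $\sqrt{\log n}+o(1)$ (Theorem~\ref{thm:kappa}). Under compatibility, the margin from the boundary that guarantees an unchanged optimal mean is larger, namely $\sqrt{2\log n}+o(1)$ (Theorem~\ref{thm:mean}).
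\item \textbf{Loss of stabilizability.}
For positive definite running costs, we determine exactly when the undiscounted infinite-horizon value is finite. The tolerable exploration level can fall from the order of the stability margin to the order of its square (Proposition~\ref{prop:infinite} and Section~\ref{sec:example}).
\end{enumerate}

Earlier work is discussed in Section~\ref{subsec:lit}. Section~\ref{sec:form} sets up the two randomized problems, and Section~\ref{sec:main} compares them. Section~\ref{sec:example} works out an example, and Section~\ref{sec:conclusion} closes the paper. The longer proofs are in the two appendices.

\subsection{Related literature}
\label{subsec:lit}

The closest work is \citet{WuEtAl2026}. We take from it the model, the prescribed covariance, the reduction to two moments, and the compatibility condition. Its authors point out that their samples may have negative components. \citet{Chau2026} keep sampled portfolios in an interval and obtain truncated Gaussian policies. There the covariance is an outcome of entropy regularization, so the question of which means can accompany a given covariance does not arise.

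The link between moments on the orthant and completely positive matrices is well known in distributionally robust optimization; see \citet{NTZ2011} and, for the underlying moment problem, \citet{BP2005}. Proposition~\ref{prop:moments} restates this link. Our small-exploration results need, in addition, the behavior of the set of feasible means at infinity (Lemmas~\ref{lem:truncate} and~\ref{lem:split}).

Bounded random vectors with a given covariance are dual to semidefinite relaxations of quadratic programs. The random-sign argument of \citet{NRT1999} implies that every covariance can be realized within $\sqrt{2\log(2n)}$ standard deviations in each coordinate. \citet{AMMN2006} show that the order $\sqrt{\log n}$ is needed for uniform two-sided bounds, even when only off-diagonal entries are prescribed. The control problem instead charges a weighted average of one-sided bounds. Theorem~\ref{thm:kappa} improves the resulting upper bound by a factor $\sqrt2$ and proves a matching lower bound. Its construction uses the Brownian walk with frozen constraints of \citet{LM2015}.

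\section{Problem Formulation}
\label{sec:form}

We recall the constrained problem and introduce two randomized versions of it. They differ only in where the constraint is imposed.

\subsection{Notation}

We use the following conventions.
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm, $\Id$ the identity matrix, and $\mathbf 1$ the vector of ones. Vector inequalities are componentwise, and logarithms are natural.
\item $\mathbb S_+^n$ is the cone of positive semidefinite matrices, with order $\preceq$.
\item $a_\Gamma$ and $\Psi_\Gamma$ are the subvector and principal submatrix indexed by $\Gamma$.
\item $\CP$ denotes the completely positive matrices, that is, the finite sums of matrices $bb^\top$ with $b\ge0$. In each dimension they form a closed convex cone \citep{BSM2003}. The empty matrix belongs to $\CP$.
\item $g\asymp h$ means that $g/h$ lies between two positive constants for small $\tau>0$.
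\end{itemize}
Constants in estimates as $\tau\downarrow0$ may depend on the problem and on $\Psi$. Constants in estimates as $n\to\infty$ are absolute.

\subsection{Original problem and its multipliers}

Let $W$ be an $m$-dimensional Brownian motion. The original problem is to minimize
\begin{equation}
\E\left[\int_0^T\bigl(u^\top Ru+2XS^\top u+qX^2\bigr)dt+q_TX(T)^2\right]
\label{eq:cost}
\end{equation}
over adapted square-integrable controls with values in $\R_+^n$, subject to
\begin{equation}
dX=(AX+B^\top u)\,dt+(XC+D^\top u)^\top dW,\qquad X(0)=x_0.
\label{eq:state}
\end{equation}
Here $A\in\R$, $B\in\R^n$, $C\in\R^m$, and $D\in\R^{n\times m}$. We take $x_0>0$. Replacing $(X,B,D,S)$ by $(-X,-B,-D,-S)$ covers negative initial states.

\begin{assumption}
\label{ass:basic}
The coefficients are constant, $R\succ0$, $DD^\top\succ0$, $q_T\ge0$, and
\[
Q:=\begin{pmatrix}R&S\\S^\top&q\end{pmatrix}\succeq0.
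\]
\end{assumption}

For $p\ge0$, let $K(p)$ be the minimizer over $\R_+^n$ of
\[
f_p(a):=a^\top(R+pDD^\top)a+2[S+p(B+DC)]^\top a,
\]
and let $\mu(p):=\frac12\nabla f_p(K(p))$ be its multiplier. Both are continuous in $p$. The optimality conditions $\mu(p)\ge0$ and $\mu(p)^\top K(p)=0$ give
\begin{equation}
f_p(a)-f_p(K(p))=2\mu(p)^\top a+(a-K(p))^\top(R+pDD^\top)(a-K(p)).
\label{eq:kkt}
\end{equation}
Define $\bar K$ and $\bar\mu$ in the same way for $\bar f(a):=a^\top DD^\top a+2(B+DC)^\top a$. The next condition is used only where stated.

\begin{assumption}[Control--cost compatibility]
\label{ass:compat}
For some $\lambda>0$, $R=\lambda DD^\top$ and $S=\lambda(B+DC)$.
\end{assumption}

It implies $f_p=(p+\lambda)\bar f$, so $K(p)=\bar K$ and $\mu(p)=(p+\lambda)\bar\mu$. Compatible problems realize every complementary pair. Given $G\succ0$ and $K,\mu\in\R_+^n$ with $\mu^\top K=0$, take $m=n$ and
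\begin{equation}
\begin{gathered}
A=0,\quad C=0,\quad D=G^{1/2},\quad R=G,\quad B=S=\mu-GK,\\
q=1+B^\top G^{-1}B,\quad q_T=0.
\end{gathered}
\label{eq:test}
\end{equation}
Both assumptions hold, $Q\succ0$, and $(\bar K,\bar\mu)=(K,\mu)$.

\subsection{Two classes of randomized feedback policies}

Fix $\Psi\in\mathbb S_+^n$. A policy is a measurable family $\pi_t(du\mid x)$ of laws on $\R^n$ with covariance $x^2\Psi$. As in \citet{WuEtAl2026}, the drift, the square of each diffusion coefficient, and the running cost in \eqref{eq:cost}--\eqref{eq:state} are averaged over $\pi$. A policy is admissible if the averaged equation is well posed and its mean action process is square integrable. Write $\mathcal J(\pi)$ for its cost, and define, over admissible policies,
\begin{align*}
V^\Psi&:=\inf\{\mathcal J(\pi):\text{every }\pi_t(\cdot\mid x)\text{ has its mean in }\R_+^n\},\\
\widehat V^\Psi&:=\inf\{\mathcal J(\pi):\text{every }\pi_t(\cdot\mid x)\text{ is supported on }\R_+^n\}.
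\end{align*}
The first value is the one studied by \citet{WuEtAl2026}. The second respects the original constraint.

If the state is $x>0$ and the mean action is $xa$, then the drift of $X^2$ is $N^\Psi(a)x^2$ and the running cost is $L^\Psi(a)x^2$, where
\begin{align*}
N^\Psi(a)&:=2A+\|C\|^2+\bar f(a)+\tr(DD^\top\Psi),\\
L^\Psi(a)&:=q+a^\top Ra+2S^\top a+\tr(R\Psi).
\end{align*}
Thus $pN^\Psi(a)+L^\Psi(a)$ differs from $f_p(a)$ by a term that does not involve $a$.

\section{Main Results}
\label{sec:main}

We begin with the means that a nonnegative action can have. They determine $\widehat V^\Psi$ and its behavior under small exploration. We then turn to the number of controls and to the infinite horizon.

\subsection{From nonnegative actions to feasible means}

Let $\cA^\circ(\Psi)$ be the set of means of nonnegative random vectors with covariance $\Psi$, and let $\cA(\Psi)$ be its closure. Equivalently, $a\in\cA^\circ(\Psi)$ if some centered vector $\xi$ with covariance $\Psi$ satisfies $\xi\ge-a$. Both sets are nonempty, since $\xi$ can be chosen bounded, and both are closed under increasing coordinates. Scaling, independent sums, and marginals give, for $\tau>0$,
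\begin{equation}
\begin{gathered}
\cA(\tau\Psi)=\sqrt\tau\,\cA(\Psi),\qquad \cA(\Psi)+\cA(\Psi')\subset\cA(\Psi+\Psi'),\\
a\in\cA(\Psi)\ \Longrightarrow\ a_\Gamma\in\cA(\Psi_\Gamma).
\end{gathered}
\label{eq:rules}
\end{equation}

\begin{proposition}[Feasible means]
\label{prop:moments}
For $\Psi\in\mathbb S_+^n$,
\[
a\in\cA(\Psi)\iff\begin{pmatrix}1&a^\top\\a&aa^\top+\Psi\end{pmatrix}\in\CP.
\]
In particular, the set of such pairs $(a,\Psi)$ is closed, and $0\in\cA(\Psi)$ if and only if $\Psi\in\CP$.
\end{proposition}

The next two lemmas describe the exchange of a large mean in some coordinates for a small mean in others. The first shows that a mean of size $s$ is enough to reach accuracy $O(1/s)$.

\begin{lemma}[Truncation]
\label{lem:truncate}
Let $b\in\cA(\Psi_\Gamma)$, and set $b_i=\infty$ for $i\notin\Gamma$. For every $s>0$, the vector with entries $\min\{b_i,s\}+3\tr(\Psi)/s$ belongs to $\cA(\Psi)$.
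\end{lemma}

The second shows that accuracy $o(1/s)$ forces an exact decomposition. Call $Z$ a \emph{$\Gamma$-part} of $\Psi$ if
\[
Z\in\CP,\qquad Z\preceq\Psi,\qquad Z_\Gamma=\Psi_\Gamma .
\]
The rows of $\Psi-Z$ indexed by $\Gamma$ are then zero, and $\cA(\Psi-Z)\subset\cA(\Psi)$ by \eqref{eq:rules}.

\begin{lemma}[Splitting]
\label{lem:split}
Suppose $b^k\in\cA(\Psi)$ and $\|b^k_\Gamma\|(1+\|b^k\|)\to0$. Then $\Psi$ has a $\Gamma$-part $Z$. If also $b^k_{\Gamma'}\to0$, then $Z$ can be chosen with $(\Psi-Z)_{\Gamma'}\in\CP$.
\end{lemma}

These three statements are proved in \ref{app:means}.

\subsection{Riccati equations and exactness of the mean constraint}

For $p\ge0$, set
\begin{align*}
H^\Psi(p)&:=\min_{a\in\R_+^n}\{pN^\Psi(a)+L^\Psi(a)\},\\
\widehat H^\Psi(p)&:=\min_{a\in\cA(\Psi)}\{pN^\Psi(a)+L^\Psi(a)\},
\end{align*}
and consider
\begin{equation}
-\frac{dP^\Psi}{dt}=H^\Psi(P^\Psi),\qquad
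-\frac{d\widehat P^\Psi}{dt}=\widehat H^\Psi(\widehat P^\Psi),\qquad
P^\Psi(T)=\widehat P^\Psi(T)=q_T.
\label{eq:riccati}
\end{equation}
The first equation and its connection with $V^\Psi$ are from \citet[Theorem~1]{WuEtAl2026}.

\begin{theorem}[Value and exactness]
\label{thm:value}
Under Assumption~\ref{ass:basic}, the equations \eqref{eq:riccati} have unique nonnegative solutions, and
\[
V^\Psi=P^\Psi(0)x_0^2,\qquad \widehat V^\Psi=\widehat P^\Psi(0)x_0^2.
\]
The two values agree if and only if $K(P^\Psi(t))\in\cA(\Psi)$ for every $t\in[0,T]$. They agree for all problems with $n$ controls satisfying Assumption~\ref{ass:basic} if and only if $\Psi\in\CP$.
\end{theorem}

\begin{proof}
The verification argument is in \ref{app:value}.
\end{proof}

For the problem \eqref{eq:test} with $G=\Id$ and $K=0$, equality of the values is equivalent to $\Psi\in\CP$. Deciding it is therefore NP-hard, by the hardness of membership in $\CP$ \citep{DG2014}. Diagonal covariances, including those in the experiments of \citet{WuEtAl2026}, produce no gap. Even then the infimum $\widehat V^\Psi$ need not be attained, because a nonnegative variable with mean zero has no variance.

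\subsection{A square-root law for small exploration}

For $\Psi=0$, both values equal the original value $V^0$. Let $X^0$ be the original optimal state, and put $K^0(t):=K(P^0(t))$ and $\mu^0(t):=\mu(P^0(t))$. For $\mu\in\R_+^n$, define
\[
\beta(\Psi,\mu):=\inf_{a\in\cA(\Psi)}\mu^\top a.
\]

\begin{theorem}[Leading cost of nonnegative exploration]
\label{thm:sqrt}
Under Assumption~\ref{ass:basic}, as $\tau\downarrow0$ we have $V^{\tau\Psi}-V^0=O(\tau)$, whereas
\begin{equation}
\widehat V^{\tau\Psi}-V^0
=2\sqrt\tau\int_0^T\beta\bigl(\Psi,\mu^0(t)\bigr)\,\E[X^0(t)^2]\,dt+O(\tau^{2/3}).
\label{eq:sqrt}
\end{equation}
The integral is positive if and only if, for some $t$, the principal submatrix of $\Psi$ indexed by $\{i:\mu_i^0(t)>0\}$ is not completely positive.
\end{theorem}

\begin{proof}
The expansion is derived in \ref{app:sqrt}.
\end{proof}

The exponent $2/3$ in the remainder cannot be improved, as the next theorem and Section~\ref{sec:example} show.

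\subsection{Control--cost compatibility and the five regimes}

Divide the coordinates into strongly active, weakly active, and free ones:
\[
I:=\{i:\bar\mu_i>0\},\qquad J:=\{i:\bar\mu_i=\bar K_i=0\},\qquad F:=\{i:\bar K_i>0\}.
\]
Consider the following conditions, each of which implies the one before it.
\begin{enumerate}
\item[(C1)] $\Psi_I\in\CP$.
\item[(C2)] $\Psi_{I\cup J}$ has an $I$-part.
\item[(C3)] $\Psi$ has an $I$-part $Z$ with $(\Psi-Z)_J\in\CP$.
\item[(C4)] $\Psi$ has an $(I\cup J)$-part.
\end{enumerate}

\begin{theorem}[Classification of the gap]
\label{thm:five}
Under Assumptions~\ref{ass:basic} and~\ref{ass:compat},
\[
\widehat V^{\tau\Psi}-V^{\tau\Psi}\asymp
\begin{cases}
\tau^{1/2},&\text{if \textup{(C1)} fails},\\
\tau^{2/3},&\text{if \textup{(C1)} holds and \textup{(C2)} fails},\\
\tau,&\text{if \textup{(C2)} holds and \textup{(C3)} fails},\\
\tau^2,&\text{if \textup{(C3)} holds and \textup{(C4)} fails}.
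\end{cases}
\]
If \textup{(C4)} holds, the two values agree for all sufficiently small $\tau$.
\end{theorem}

\begin{proof}
Define
\begin{equation}
\Delta(\tau):=\min_{a\in\cA(\tau\Psi)}\bigl\{2\bar\mu^\top a+\|D^\top(a-\bar K)\|^2\bigr\}.
\label{eq:Delta}
\end{equation}
Compatibility and \eqref{eq:kkt} give $\widehat H^{\tau\Psi}(p)-H^{\tau\Psi}(p)=(p+\lambda)\Delta(\tau)$. By the comparison formula \eqref{eq:compare} in \ref{app:value}, the value gap lies between two positive multiples of $\Delta(\tau)$ for $\tau\le1$. It remains to estimate $\Delta$.

\emph{Upper bounds.} Any fixed $b\in\cA(\Psi)$ gives the feasible point $\bar K+\sqrt\tau b$, so $\Delta(\tau)=O(\sqrt\tau)$. Under (C1), apply Lemma~\ref{lem:truncate} to $0\in\cA(\Psi_I)$ with $s=\tau^{-1/6}$, and use the resulting vector as $b$. Then $\Delta(\tau)=O(\sqrt\tau/s+\tau s^2)=O(\tau^{2/3})$.

For the remaining cases, fix $\eta>0$ smaller than every $\bar K_i$ with $i\in F$, and take $s=\eta/\sqrt\tau$. Under (C2), the set $\cA(\Psi_{I\cup J})$ contains a vector that vanishes on $I$. Apply Lemma~\ref{lem:truncate} to it and multiply by $\sqrt\tau$. The coordinates in $F$ equal $\eta+O(\tau)$, so for small $\tau$ they can be increased to $\bar K_F$. We obtain a feasible point with
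\[
a_I=O(\tau),\qquad a_J=O(\sqrt\tau),\qquad a_F=\bar K_F,
\]
and hence $\Delta(\tau)=O(\tau)$.

Under (C3), apply the same construction to the matrix $(\Psi-Z)_{J\cup F}$, starting from $0\in\cA((\Psi-Z)_J)$, and put zeros in the coordinates $I$. This gives $a\in\cA(\tau(\Psi-Z))\subset\cA(\tau\Psi)$ with $a_I=0$, $a_J=O(\tau)$, and $a_F=\bar K_F$. Thus $\Delta(\tau)=O(\tau^2)$. Under (C4), $\Psi-Z$ is supported on $F\times F$. For small $\tau$ we then have $\bar K\in\cA(\tau(\Psi-Z))$, so $\Delta(\tau)=0$.

\emph{Lower bounds.} Suppose $\Delta(\tau)=o(\tau^\alpha)$ along a sequence $\tau\downarrow0$, where $\alpha>0$. Write minimizers in \eqref{eq:Delta} as $\sqrt\tau\,b$ with $b\in\cA(\Psi)$. Both terms in \eqref{eq:Delta} are nonnegative, so
\[
\|b_I\|=o(\tau^{\alpha-1/2}),\qquad \|b_J\|=o(\tau^{(\alpha-1)/2}),\qquad \|b\|=O(\tau^{-1/2}).
\]
For $\alpha=1/2$, we get $0\in\cA(\Psi_I)$, which is (C1). For $\alpha=2/3$, we get $\|b_I\|(1+\|b_{I\cup J}\|)\to0$, and Lemma~\ref{lem:split} applied to $\Psi_{I\cup J}$ gives (C2). For $\alpha=1$, we get $\|b_I\|(1+\|b\|)\to0$ and $b_J\to0$, and the lemma gives (C3). For $\alpha=2$, we get $\|b_{I\cup J}\|(1+\|b\|)\to0$, and the lemma gives (C4). The failure of each condition therefore implies $\liminf_{\tau\downarrow0}\tau^{-\alpha}\Delta(\tau)>0$ for the corresponding $\alpha$.
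\end{proof}

\subsection{Main theorem: the worst case with $n$ controls}

Raising every coordinate of the mean by one standard deviation changes $\mu^\top a$ by $\sum_i\mu_i\sqrt{\Psi_{ii}}$. We measure $\beta$ in this unit and define
\[
\kappa_n:=\sup\frac{\beta(\Psi,\mu)}{\sum_{i=1}^n\mu_i\sqrt{\Psi_{ii}}},
\]
where the supremum is over $\Psi\in\mathbb S_+^n$ and $\mu\in\R_+^n$ with a positive denominator.

\begin{theorem}[Sharp worst-case coefficient]
\label{thm:kappa}
As $n\to\infty$,
\begin{equation}
\kappa_n=\sqrt{\log n}+O\!\left(\frac{\log\log n}{\sqrt{\log n}}\right).
\label{eq:kappa}
\end{equation}
Moreover, $\kappa_n$ is the smallest constant for which
\begin{equation}
\lim_{\tau\downarrow0}\frac{\widehat V^{\tau\Psi}-V^0}{\sqrt\tau}
\le2\kappa_n\int_0^T\sum_{i=1}^n\mu_i^0(t)\sqrt{\Psi_{ii}}\;\E[X^0(t)^2]\,dt
\label{eq:worst}
\end{equation}
holds for every $\Psi$ and every problem with $n$ controls satisfying Assumption~\ref{ass:basic}. It remains the smallest when Assumption~\ref{ass:compat} and $\Psi=(DD^\top)^{-1}$ are also imposed.
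\end{theorem}

\begin{proof}
The two halves of \eqref{eq:kappa} are proved in \ref{app:upper} and \ref{app:lower}. Inequality \eqref{eq:worst} follows from Theorem~\ref{thm:sqrt}.

Since $\beta$ is nondecreasing in $\mu$, the supremum defining $\kappa_n$ may be restricted to vectors $\mu$ with positive entries. For such $\mu$, the minimizers for $\beta(\Psi+\delta\Id,\mu)$ stay bounded as $\delta\downarrow0$, because $\cA(\Psi)\subset\cA(\Psi+\delta\Id)$. The closedness in Proposition~\ref{prop:moments} then gives $\liminf_{\delta\downarrow0}\beta(\Psi+\delta\Id,\mu)\ge\beta(\Psi,\mu)$. We may therefore also require $\Psi\succ0$. In the problem \eqref{eq:test} with $G=\Psi^{-1}$ and $K=0$, the multiplier $\mu^0(t)$ is a positive multiple of $\mu$. Theorem~\ref{thm:sqrt} shows that no smaller constant works for these problems.
\end{proof}

Two constructions explain the constant. A covariance of rank $d$ can be carried by $2d$ points, at an average cost of about $\sqrt{2\log d}$ standard deviations. After the $d$ largest eigenvalues are removed from a correlation matrix, the remainder has norm at most $n/d$ and costs about $\sqrt{2\log(n/d)}$. The proof combines the two without adding their costs, at $d\approx\sqrt n$. Random covariances of roughly that rank give the lower bound.

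\subsection{Mean-policy invariance with nonnegative actions}

Under compatibility, \citet[Theorem~2]{WuEtAl2026} show that the optimal mean for $V^\Psi$ is the original feedback $x\bar K$, whatever the covariance. With nonnegative actions, the same conclusion holds if $\bar K$ is far enough from the boundary.

\begin{theorem}[Margin for an unchanged optimal mean]
\label{thm:mean}
Let Assumptions~\ref{ass:basic} and~\ref{ass:compat} hold. Suppose that
\[
\textup{(i) }\ \bar K_i\ge\sqrt{2\log(2n)\,\Psi_{ii}}\ \text{ for all }i,
\qquad\text{or}\qquad
\textup{(ii) }\ \Psi\preceq\diag(\bar K)^2.
\]
Then $\widehat V^\Psi=V^\Psi$, and a policy with nonnegative actions and mean $x\bar K$ for $x>0$ is optimal.

Conversely, there is an absolute constant $c$ with the following property. For every large $n$, some problem satisfying both assumptions and some $\Psi\succ0$ have
\[
\bar K_i\ge\left(\sqrt{2\log n}-c\,\frac{\log\log n}{\sqrt{\log n}}\right)\sqrt{\Psi_{ii}}\quad\text{for all }i,
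\]
while $\bar K\notin\cA(\Psi)$ and $\widehat V^\Psi>V^\Psi$.
\end{theorem}

\begin{proof}
The constructions are in \ref{app:mean}.
\end{proof}

Condition (i) comes from the argument of \citet{NRT1999}, and the converse uses a standard covering of the sphere. Condition (ii) has no dimensional factor. It rests on an elementary inequality for quadratic forms on the cube, which we prove without claiming priority.

\subsection{Infinite horizon and mean-square stabilizability}

Now let $T=\infty$, omit the terminal cost, and require admissibility on every bounded interval. The number $\gamma:=-N^0(\bar K)$ is the best second-moment decay rate of a constant gain without exploration. The function $\Delta$ in \eqref{eq:Delta} is defined whether or not the costs are compatible.

\begin{proposition}[Finite undiscounted cost]
\label{prop:infinite}
Let Assumption~\ref{ass:basic} hold with $Q\succ0$, and prescribe the covariance $\tau x^2\Psi$. Under the mean constraint, the value is finite if and only if $\tau\tr(DD^\top\Psi)<\gamma$. With nonnegative actions, it is finite if and only if
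\[
\tau\tr(DD^\top\Psi)+\Delta(\tau)<\gamma.
\]
In particular, the latter value is infinite whenever $2\sqrt\tau\,\beta(\Psi,\bar\mu)\ge\gamma$.
\end{proposition}

\begin{proof}
The two conditions say that $N^{\tau\Psi}$ has a negative minimum over $\R_+^n$ and over $\cA(\tau\Psi)$, respectively. If the minimum is negative, choose a random vector $U$ of the permitted type, with covariance $\tau\Psi$ and $N^{\tau\Psi}(\E U)<0$. Under the policy given by the law of $|x|U$, the second moment decays exponentially and the cost is finite.

If the minimum is nonnegative, then under every permitted policy $X^2$, stopped when it first reaches zero, is a submartingale. Hence $\E[X(t)^2]\ge x_0^2$ for all $t$, and $Q\succ0$ makes the cost infinite. The last claim follows from $\Delta(\tau)\ge2\sqrt\tau\,\beta(\Psi,\bar\mu)$.
\end{proof}

\section{A two-control example}
\label{sec:example}

Consider \eqref{eq:test} with
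\[
G=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad
\Psi=3G^{-1}=\begin{pmatrix}2&-1\\-1&2\end{pmatrix}.
\]
Because $\Psi_{12}<0$, the matrix $\Psi$ is not completely positive and has no $\Gamma$-part for nonempty $\Gamma$. Its $1\times1$ principal submatrices are completely positive. Theorem~\ref{thm:five} gives Table~\ref{tab:five}, so all five regimes occur with a single covariance.

\begin{table}[ht]
\centering
\begin{tabular}{c c c c c}
\hline
$B^\top$ & $\bar K^\top$ & $\bar\mu^\top$ & First condition to fail & Value gap\\
\hline
$(1,1)$ & $(0,0)$ & $(1,1)$ & (C1) & $\asymp\tau^{1/2}$\\
$(1,0)$ & $(0,0)$ & $(1,0)$ & (C2) & $\asymp\tau^{2/3}$\\
$(0,0)$ & $(0,0)$ & $(0,0)$ & (C3) & $\asymp\tau$\\
$(-1,-2)$ & $(0,1)$ & $(0,0)$ & (C4) & $\asymp\tau^2$\\
$(-3,-3)$ & $(1,1)$ & $(0,0)$ & none & $0$\\
\hline
\end{tabular}
\caption{The gap $\widehat V^{\tau\Psi}-V^{\tau\Psi}$ for small $\tau$.}
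\label{tab:five}
\end{table}

The first row can be solved exactly. Every $a\in\cA(\tau\Psi)$ satisfies $a_1a_2\ge\tau$, since $\E[U_1U_2]\ge0$ for $U\ge0$. The point $\sqrt\tau(1,1)^\top$ is feasible. Indeed, $\Psi-\Id$ is the covariance of the uniform law on $\{(2,0),(0,2)\}$, and $\Id\in\CP$. The arithmetic--geometric mean inequality gives $\Delta(\tau)=4\sqrt\tau+6\tau$.

Now change $A$ to $-\gamma/2$ in this row. By Proposition~\ref{prop:infinite}, the infinite-horizon value under the mean constraint is finite exactly when $6\tau<\gamma$. With nonnegative actions, it is finite exactly when $4\sqrt\tau+12\tau<\gamma$. For $\gamma=0.04$ and $\tau=10^{-4}$, Gaussian exploration uses $1.5\%$ of the stability margin. Every admissible policy with nonnegative actions and the same covariance has infinite cost.

\section{Conclusion}
\label{sec:conclusion}

For scalar-state problems with constant coefficients, complete positivity marks the limit of the mean-constrained formulation. For completely positive covariances, its value can be approached with nonnegative actions. For other covariances, exploration can cost order $\sqrt\tau$, with worst-case coefficient $\sqrt{\log n}+o(1)$ in units of standard deviations, and it can destroy stabilizability. Under compatibility, the gap falls into exactly five regimes.

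These lower bounds concern control values when the covariance is prescribed exactly. They do not bound the regret of a learner that is free to choose the covariance. For such a learner, the results identify the choices that avoid the square-root cost.

\appendix

\section{Proofs for the feasible means and the values}

\subsection{Feasible means}
\label{app:means}

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
If $U\ge0$ has mean $a$ and covariance $\Psi$, the displayed matrix is the second-moment matrix of $(1,U)$. It lies in the closed convex cone $\CP$, and so do limits of such matrices.

Conversely, write the matrix as a finite sum of outer squares of nonnegative vectors $(c_l,b_l)\in\R\times\R^n$. Then $\sum_lc_l^2=1$. Let $U=b_l/c_l$ with probability $c_l^2$, for the indices with $c_l>0$. We have $\E U=a$ and $\Psi=\operatorname{Cov}(U)+\sum_{c_l=0}b_lb_l^\top$. Take gamma variables $\zeta_l$ with mean $\epsilon$ and variance $1$, independent of each other and of $U$. The nonnegative vector $U+\sum_{c_l=0}\zeta_lb_l$ has covariance $\Psi$, and its mean tends to $a$ as $\epsilon\downarrow0$.
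\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:truncate}]
By continuity, assume $b\in\cA^\circ(\Psi_\Gamma)$. Take a centered $\xi_\Gamma\ge-b_\Gamma$ with covariance $\Psi_\Gamma$. Extend it to a centered vector $\xi$ with covariance $\Psi$, using linear regression on $\xi_\Gamma$ and an independent Gaussian vector for the Schur complement. Put
\[
h:=\max\{1,\|\xi\|/s\},\qquad \omega:=\E h^2\in[1,\,1+\tr(\Psi)/s^2].
\]
Under the probability measure with density $h^2/\omega$, the vector $\eta:=\sqrt\omega\,\xi/h$ has second-moment matrix $\Psi$. Its mean is $e=\omega^{-1/2}\E[(h-1)\xi]$, so $\|e\|\le\tr(\Psi)/s$. Also,
\[
\eta_i\ge-\sqrt\omega\min\{b_i,s\}\ge-\min\{b_i,s\}-\frac{\tr\Psi}{2s}.
\]
With an independent uniform sign $\varepsilon$, the vector $\eta-e+\varepsilon e$ is centered and has covariance $\Psi$. Its $i$th coordinate is at least $-\min\{b_i,s\}-3\tr(\Psi)/s$.
\end{proof}

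\begin{proof}[Proof of Lemma~\ref{lem:split}]
After a small perturbation, each $b^k$ is the mean of a vector $U^k\ge0$ with covariance $\Psi$. Set
\[
\xi^k:=U^k-b^k,\qquad s_k:=1+\|b^k\|,\qquad Y_k:=\sum_{i\in\Gamma}U_i^k.
\]
Choose positive $\epsilon_k\ge\E Y_k$ with $\epsilon_ks_k\to0$, and let $E_k:=\{Y_k>\sqrt{s_k/\epsilon_k}\}$. Markov's inequality and the definition of $E_k$ give
\begin{equation}
s_k^2\,\Pb(E_k)\le(\epsilon_ks_k)^{3/2}\to0,\qquad
\E[Y_k^2;E_k^c]\le(\epsilon_ks_k)^{1/2}\to0.
\label{eq:rare}
\end{equation}
Along a subsequence, $\E[\xi^k(\xi^k)^\top;E_k]$ converges to a matrix $Z$ with $0\preceq Z\preceq\Psi$. By the first limit in \eqref{eq:rare}, $Z$ is also the limit of $\E[U^k(U^k)^\top;E_k]$. Hence $Z\in\CP$.

We have $\Psi-Z=\lim\E[\xi^k(\xi^k)^\top;E_k^c]$. The second limit in \eqref{eq:rare}, together with $b_\Gamma^k\to0$, gives $(\Psi-Z)_\Gamma=0$. If $b^k_{\Gamma'}\to0$, then $(\Psi-Z)_{\Gamma'}=\lim\E[U^k_{\Gamma'}(U^k_{\Gamma'})^\top;E_k^c]\in\CP$.
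\end{proof}

\subsection{Verification of Theorem~\ref{thm:value}}
\label{app:value}

Let $H$ be either $H^\Psi$ or $\widehat H^\Psi$.

\textit{1. Existence.} Since $R\succ0$, the minimizers defining $H(p)$ are bounded when $p$ ranges over a bounded subset of $[0,\infty)$. Thus $H$ is locally Lipschitz. Moreover, $H(0)\ge0$, and any fixed feasible $a$ bounds $H$ above by an affine function. The corresponding equation in \eqref{eq:riccati} therefore has a unique nonnegative solution $P$ on $[0,T]$. These bounds are uniform over the covariances $\tau\Psi$ with $0\le\tau\le1$, because $\cA(\Psi)\subset\cA(\tau\Psi)$.

\textit{2. Values.} For an admissible policy, the usual linear-growth estimate gives $\E\sup_{t\le T}X(t)^2<\infty$. Let $\sigma$ be the minimum of $T$ and the first zero of $X$. Before $\sigma$, write the mean action as $X(t)a(t)$. Then $a(t)\in\R_+^n$ in the first problem, and $a(t)\in\cA^\circ(\Psi)$ in the second. Running costs are nonnegative and $P(\sigma)X(\sigma)^2\le q_TX(T)^2$. It\^o's formula gives
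\begin{equation}
\mathcal J(\pi)\ge P(0)x_0^2+\E\int_0^\sigma X^2\bigl[PN^\Psi(a)+L^\Psi(a)-H(P)\bigr]dt,
\label{eq:verify}
\end{equation}
with equality if $X$ stays positive. The bracket is nonnegative.

Fix $\epsilon\in(0,1)$. By continuity and compactness of $[0,T]$, some step function $a(t)$ makes the bracket smaller than $\epsilon$, with values in $\R_+^n$ or $\cA^\circ(\Psi)$, respectively. These values are bounded independently of $\epsilon$. Choose corresponding random vectors $U_t$ with covariance $\Psi$, and use the law of $|x|U_t$ as the policy. The state equation has Lipschitz coefficients, and its solution is a positive stochastic exponential. Equality in \eqref{eq:verify} gives $\mathcal J(\pi)\le P(0)x_0^2+O(\epsilon)$. This proves both value formulas. For $\Psi=0$, \eqref{eq:verify} also applies to every control of the original problem.

\textit{3. Comparison.} Let $P_1,P_2$ solve two of the equations just considered, with functions $H_1,H_2$ and possibly different covariances. Subtracting them gives
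\begin{equation}
P_2(t)-P_1(t)=\int_t^T\exp\!\left(\int_t^sc(r)\,dr\right)(H_2-H_1)(P_1(s))\,ds,
\label{eq:compare}
\end{equation}
where $c=[H_2(P_2)-H_2(P_1)]/(P_2-P_1)$. Where $P_1=P_2$, set $c=N^0(K^0)$. By Step~1, $c$ is bounded, uniformly for $\tau\le1$.

Take $H_1=H^\Psi$ and $H_2=\widehat H^\Psi$. Their difference is continuous and nonnegative. By \eqref{eq:kkt}, it vanishes at $p$ exactly when $K(p)\in\cA(\Psi)$. This proves the criterion for equality. If $\Psi\in\CP$, then $\cA(\Psi)=\R_+^n$ and the criterion always holds. Conversely, for \eqref{eq:test} with $K=0$, it requires $0\in\cA(\Psi)$, that is, $\Psi\in\CP$.\qed

\subsection{Derivation of the square-root law}
\label{app:sqrt}

The estimate $V^{\tau\Psi}-V^0=O(\tau)$ follows from \eqref{eq:compare}, because
\[
H^{\tau\Psi}(p)-H^0(p)=\tau\tr[(R+pDD^\top)\Psi].
\]
By \eqref{eq:kkt} and \eqref{eq:rules}, $\widehat H^{\tau\Psi}(p)-H^{\tau\Psi}(p)\ge2\sqrt\tau\,\beta(\Psi,\mu(p))$. For the reverse bound, take any $b\in\cA(\Psi)$, and let $b'$ be its truncation from Lemma~\ref{lem:truncate} with $s=\tau^{-1/6}$. At the feasible point $K(p)+\sqrt\tau b'$, the right side of \eqref{eq:kkt} is at most
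\[
2\sqrt\tau\,\mu(p)^\top b+O(\sqrt\tau/s+\tau s^2).
\]
The error is independent of $b$. Uniformly for bounded $p$, we conclude that
\begin{equation}
\widehat H^{\tau\Psi}(p)-H^0(p)=2\sqrt\tau\,\beta(\Psi,\mu(p))+O(\tau^{2/3}).
\label{eq:Hexp}
\end{equation}

Use \eqref{eq:compare} with $P_1=P^0$ and $P_2=\widehat P^{\tau\Psi}$. It first gives $P_2-P_1=O(\sqrt\tau)$, uniformly in time. Let $a_j$ be a minimizer for $\widehat H^{\tau\Psi}(P_j(t))$. Where $P_1(t)\ne P_2(t)$, the quotient $c(t)$ lies between $N^{\tau\Psi}(a_1)$ and $N^{\tau\Psi}(a_2)$. By \eqref{eq:Hexp} and the bound on $P_2-P_1$, both minimizers satisfy
\[
f_{P^0(t)}(a_j)-f_{P^0(t)}(K^0(t))=O(\sqrt\tau).
\]
Equation \eqref{eq:kkt} yields $\|a_j-K^0(t)\|=O(\tau^{1/4})$, so $c(t)=N^0(K^0(t))+O(\tau^{1/4})$. Since $\E[X^0(t)^2]=x_0^2\exp\int_0^tN^0(K^0(r))\,dr$, substitution in \eqref{eq:compare} proves \eqref{eq:sqrt}.

Finally, let $\Gamma=\{i:\mu_i>0\}$. If $\beta(\Psi,\mu)=0$, then $0\in\cA(\Psi_\Gamma)$ by \eqref{eq:rules}, so $\Psi_\Gamma\in\CP$. The converse follows from Lemma~\ref{lem:truncate} with $s\to\infty$. Positive entries of $\mu^0(t)$ stay positive at nearby times, and principal submatrices of completely positive matrices are completely positive. Thus positivity of the integrand at one time implies positivity on an interval. This proves Theorem~\ref{thm:sqrt}.\qed

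\section{Proofs for the dependence on the number of controls}

Write $\ell:=\log n$, and let $\bar\Phi$ be the standard normal tail function. We repeatedly use the following form of the separation theorem. A symmetric matrix $Y$ belongs to a compact convex set $\mathcal C$ of symmetric matrices if
\begin{equation}
\tr(MY)\le\max_{Y'\in\mathcal C}\tr(MY')\quad\text{for every symmetric }M.
\label{eq:sep}
\end{equation}

\subsection{Upper bound in Theorem~\ref{thm:kappa}}
\label{app:upper}

We show that, for $n\ge3$,
\begin{equation}
\kappa_n\le\sqrt\ell+\frac{2\log\ell+5}{\sqrt\ell}.
\label{eq:explicit}
\end{equation}
Every covariance is obtained from a correlation matrix by scaling coordinates, so assume $\Psi_{ii}=1$.

\textit{1. The candidate mean.} Put
\[
d:=\lceil\sqrt n\rceil,\qquad \theta:=\sqrt\ell,\qquad h:=1+1/\ell,\qquad \Lambda:=32\ell^2\sqrt n.
\]
Separate the $d$ largest eigenvalues of $\Psi$ from the others. Since $\tr\Psi=n$, this gives vectors $v_i\in\R^d$ and vectors $w_i$ spanning a Euclidean space $E$, with
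\[
\Psi_{ii'}=v_i^\top v_{i'}+w_i^\top w_{i'},\qquad \sum_iw_iw_i^\top\preceq\sqrt n\,\Id.
\]
For an orthonormal basis $e_1,\dots,e_d$ of $\R^d$, set $y_{ij}:=\sqrt d\,v_i^\top e_j$ and
\begin{equation}
a_i:=\frac{\theta h}{2}\|w_i\|^2+\frac1\theta\log\left(\frac\Lambda d\sum_{j=1}^de^{\theta|y_{ij}|}\right).
\label{eq:ai}
\end{equation}
We claim that $a\in\cA^\circ(\Psi)$ for every choice of basis.

Let $r_{ij}:=a_i-|y_{ij}|$ and $p_{ij}:=e^{\theta|y_{ij}|}/\sum_{j'}e^{\theta|y_{ij'}|}$. Then
\begin{equation}
e^{\theta r_{ij}}=\frac{\Lambda}{d\,p_{ij}}\,e^{\theta^2h\|w_i\|^2/2}\ge4.
\label{eq:r}
\end{equation}
The sets $\mathcal B_j:=\{z\in E:|w_i^\top z|\le r_{ij}\text{ for all }i\}$ are compact. Let $\mathcal C$ be the compact convex set of matrices $d^{-1}\sum_j\E[z_jz_j^\top]$, where each $z_j$ is a random vector in $\mathcal B_j$.

It suffices to prove $\Id\in\mathcal C$. Indeed, take vectors $z_j$ that realize $\Id$, a uniform index $j$, and uniform signs $\varepsilon,\varepsilon'$, all independent. The vector with entries $\xi_i=\varepsilon y_{ij}+\varepsilon'w_i^\top z_j$ is centered, has covariance $\Psi$, and satisfies $|\xi_i|\le a_i$.

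\textit{2. A walk inside $\mathcal B_j$.} Fix a symmetric $M$ on $E$, with positive eigenvalues $\nu_1\ge\dots\ge\nu_k$. If there are none, $0\in\mathcal C$ gives \eqref{eq:sep} for $Y=\Id$. Otherwise, for $b=0,\dots,\lfloor\log_2k\rfloor$, let $E_b$ be spanned by the orthonormal eigenvectors with indices in $[2^b,2^{b+1})\cap[1,k]$. Let $\Pi_b$ be the orthogonal projection onto $E_b$.

For each $j$, construct a martingale $z(t)=\int_0^t\Pi(s)\,dW(s)$, with $W$ a Brownian motion in $E$. It runs through the stages $b=0,1,\dots$ in order, each of duration $h$. An index $i$ becomes frozen when $|w_i^\top z|$ reaches $r_{ij}$, and it stays frozen. During stage $b$, $\Pi(t)$ is the orthogonal projection onto
\[
\{z\in E_b:w_i^\top z=0\text{ for every frozen }i\}.
\]
The projection changes finitely many times, so the process is well defined. It remains in $\mathcal B_j$.

\textit{3. Few indices freeze.} At the end of stage $b$, the quadratic variation of $w_i^\top z$ is at most $\sigma_{ib}^2:=h\sum_{b'\le b}\|\Pi_{b'}w_i\|^2$. These numbers satisfy
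\[
\sigma_{ib}^2\le h\|w_i\|^2,\qquad \sum_i\sigma_{ib}^2\le h\sqrt n\,2^{b+1}\le4\sqrt n\,2^b.
\]
The exponential martingales give $\E\cosh(\theta w_i^\top z)\le e^{\theta^2\sigma_{ib}^2/2}$ at that time. By \eqref{eq:r}, $\cosh(\theta r_{ij})-1\ge e^{\theta r_{ij}}/4$. Using Markov's inequality and $e^x-1\le xe^x$, we obtain
\[
\Pb(i\text{ is frozen by the end of stage }b)
\le\frac{e^{\theta^2\sigma_{ib}^2/2}-1}{\cosh(\theta r_{ij})-1}
\le\frac{2\theta^2\sigma_{ib}^2\,d\,p_{ij}}{\Lambda}.
\]
Now let $j$ be uniform, and let $n_b$ be the number of frozen indices at the end of stage $b$. Since $\sum_jp_{ij}=1$,
\begin{equation}
\E n_b\le\frac{2\theta^2}{\Lambda}\sum_i\sigma_{ib}^2\le\frac{2^b}{4\ell}.
\label{eq:frozen}
\end{equation}

\textit{4. Separation.} During stage $b$, $\Pi_b-\Pi(t)$ projects onto a subspace of $E_b$ of dimension at most $n_b$. Hence $\tr(M\Pi(t))\ge\tr(M\Pi_b)-\nu_{2^b}n_b$. Monotonicity of the eigenvalues gives $\sum_b2^b\nu_{2^b}\le2\sum_l\nu_l$. By It\^o's formula and \eqref{eq:frozen}, the final position satisfies
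\[
\E[z^\top Mz]\ge h\Bigl(\sum_l\nu_l-\sum_b\nu_{2^b}\E n_b\Bigr)
\ge\Bigl(1+\frac1\ell\Bigr)\Bigl(1-\frac1{2\ell}\Bigr)\sum_l\nu_l\ge\tr M.
\]
Since $\E[zz^\top]\in\mathcal C$, condition \eqref{eq:sep} holds for $Y=\Id$. This proves $a\in\cA^\circ(\Psi)$.

\textit{5. A random basis.} Choose the basis uniformly at random. A standard Gaussian vector $g\in\R^d$ has a uniform direction independent of its length, and $\E\|g\|^{2l}\ge d^l$. The even moments of $y_{ij}$ are therefore at most those of $v_i^\top g$. By symmetry, $\E e^{\theta|y_{ij}|}\le2e^{\theta^2\|v_i\|^2/2}$. Jensen's inequality in \eqref{eq:ai}, with $\|v_i\|^2+\|w_i\|^2=1$, yields
\[
\E a_i\le\frac{\theta h}{2}+\frac{\log(2\Lambda)}{\theta}
\le\sqrt\ell+\frac{2\log\ell+5}{\sqrt\ell}.
\]
For every $\mu\ge0$, we have $\beta(\Psi,\mu)\le\sum_i\mu_i\E a_i$. This proves \eqref{eq:explicit}.\qed

\subsection{Lower bound in Theorem~\ref{thm:kappa}}
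\label{app:lower}

Let $n$ be large, and set
\[
n':=\lfloor n/2\rfloor,\qquad d:=\lfloor\sqrt n/\ell^4\rfloor,\qquad k:=\lfloor d/\ell\rfloor,\qquad \eta:=\ell^{-3}.
\]
Define $t$ by $\bar\Phi(t)=\ell/k$. The usual normal tail bounds give $t^2=\ell+O(\log\ell)$.

\textit{1. The covariance.} Draw independent standard Gaussian vectors $g_1,\dots,g_{n'}$ in $\R^d$. We use the Vapnik--Chervonenkis inequality \citep[Theorem~12.5]{DGL1996}. If a class of sets cuts out at most $s$ subsets of any $n'$ points, then its empirical and true probabilities differ uniformly by at most $\eta$, except with probability $8s\,e^{-n'\eta^2/32}$.

For intersections of $2k$ closed half-spaces in $\R^d$, Sauer's lemma gives $s\le(n'+1)^{2k(d+1)}$. Thus $\log s=O(n/\ell^8)=o(n'\eta^2)$. Together with Chebyshev's inequality, this allows us to fix vectors $g_i$ such that:
\begin{enumerate}
\item[(a)] every such intersection with standard Gaussian measure at most $\eta$ contains at most $2\eta n'$ of the $g_i$;
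\item[(b)] the $g_i$ span $\R^d$, and $\sum_i\|g_i\|^2\le(1+1/\ell)n'd$.
\end{enumerate}
Let $\Psi$ be the Gram matrix of the $2n'$ vectors $\pm g_i/\sqrt d$, indexed by $\pm i$, and let $\mu=\mathbf 1$. If $n$ is odd, append a coordinate with zero variance and zero weight. By (b) and the Cauchy--Schwarz inequality,
\begin{equation}
\sum_i\mu_i\sqrt{\Psi_{ii}}\le2n'(1+1/\ell).
\label{eq:denominator}
\end{equation}

\textit{2. Points in the support.} Let $a\in\cA^\circ(\Psi)$, and let $\xi\ge-a$ be centered with covariance $\Psi$. Almost surely, $\xi$ lies in the range of $\Psi$. Hence $\xi_{\pm i}=\pm g_i^\top z$ for a centered vector $z$ with covariance $\Id/d$. Every point $z'$ in the support of $z$ satisfies
\begin{equation}
g_i^\top z'\in[-a_i,a_{-i}],\qquad i=1,\dots,n'.
\label{eq:slab}
\end{equation}
The mean squared distance from $z$ to a subspace of dimension $j$ is $1-j/d$. We can therefore choose support points $z_1,\dots,z_k$ successively, each at distance at least $\omega:=\sqrt{1-1/\ell}$ from the span of its predecessors.

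\textit{3. Most intervals are long.} Let $g$ be standard Gaussian in $\R^d$. Conditionally on $g^\top z_1,\dots,g^\top z_{j-1}$, the variable $g^\top z_j$ is Gaussian with variance at least $\omega^2$. For any closed interval $\mathcal I$ of length $2\omega t$, it follows that
\[
\Pb(g^\top z_j\in\mathcal I\text{ for all }j\le k)\le(1-2\bar\Phi(t))^k\le e^{-2\ell}\le\eta.
\]
By (a) and \eqref{eq:slab}, at most $2\eta n'$ of the intervals $[-a_i,a_{-i}]$ lie in $\mathcal I$.

If $a_i+a_{-i}\le2\omega t-1/\ell$, then $[-a_i,a_{-i}]$ lies in the interval of length $2\omega t$ with left endpoint $-\lceil\ell a_i\rceil/\ell$. Since $a\ge0$, there are at most $2t\ell+1$ possible left endpoints. The proportion of such indices $i$ is thus at most $2\eta(2t\ell+1)=O(\ell^{-3/2})$. Consequently,
\[
\mu^\top a\ge n'\bigl(1-O(\ell^{-3/2})\bigr)(2\omega t-1/\ell)
\ge2n'\left(\sqrt\ell-O\Bigl(\frac{\log\ell}{\sqrt\ell}\Bigr)\right).
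\]
This holds for every $a\in\cA^\circ(\Psi)$, so it bounds $\beta(\Psi,\mu)$ from below. Division by \eqref{eq:denominator} completes the proof of \eqref{eq:kappa}.\qed

\subsection{Proof of Theorem~\ref{thm:mean}}
\label{app:mean}

For the first part it suffices to show $\bar K\in\cA^\circ(\Psi)$. If $U\ge0$ has mean $\bar K$ and covariance $\Psi$, the law of $|x|U$ gives equality in \eqref{eq:verify} for $H=H^\Psi$, with a zero bracket. Its cost is then $V^\Psi\le\widehat V^\Psi$. In both constructions below, multiplication by an independent uniform sign centers the vector without changing its second moments.

\textit{1. Condition (i).} Write $\Psi$ as the Gram matrix of vectors $w_i$ spanning a space $E$. Let $\mathcal B:=\{z\in E:|w_i^\top z|\le\bar K_i\text{ for all }i\}$. Given a symmetric $M$ on $E$, let $z$ have independent uniform signs as coordinates in an orthonormal eigenbasis of $M$. Then $z^\top Mz=\tr M$ always. The maximal inequality for sub-Gaussian variables gives
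\[
\E\max_{i:\,w_i\ne0}\frac{|w_i^\top z|}{\|w_i\|}\le\sqrt{2\log(2n)}.
\]
Some realization therefore lies in $\mathcal B$. By \eqref{eq:sep}, there is a random $z\in\mathcal B$ with $\E[zz^\top]=\Id$. The vector $(w_i^\top z)_i$ has the required second moments and bounds.

\textit{2. Condition (ii).} Discard the coordinates with $\bar K_i=0$, whose variances vanish, and rescale so that $\bar K=\mathbf 1$. Let $M$ be symmetric with positive eigenvalues $\nu_1\ge\dots\ge\nu_k$, and put $\nu_{k+1}:=0$. Since $0\preceq\Psi\preceq\Id$, we have $\tr(M\Psi)\le\sum_l\nu_l$.

Let $\Pi_l$ project onto the span of the first $l$ eigenvectors, and let $\mathcal Q_l$ be the intersection of that span with $[-1,1]^n$. A vertex of $\mathcal Q_l$ has at least $l$ coordinates equal to $\pm1$. Every point of $\mathcal Q_{l-1}$ is a convex combination of vertices of $\mathcal Q_l$. There is thus a martingale $0=z_0,z_1,\dots,z_k$ in which $z_l$ is a vertex of $\mathcal Q_l$. Jensen's inequality gives $\E\|\Pi_lz_k\|^2\ge\E\|z_l\|^2\ge l$, so
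\[
\E[z_k^\top Mz_k]=\sum_{l=1}^k(\nu_l-\nu_{l+1})\,\E\|\Pi_lz_k\|^2\ge\sum_{l=1}^k\nu_l.
\]
By \eqref{eq:sep}, $\Psi$ is the second-moment matrix of a random vector in $[-1,1]^n$.

\textit{3. The converse.} Let $d:=\lceil\ell^4\rceil$, and define $t$ by $\bar\Phi(t)=d^2/n$, so that $t^2=2\ell+O(\log\ell)$. Draw independent standard Gaussian vectors $g_1,\dots,g_n$ in $\R^d$. Gaussian concentration gives $\max_i\|g_i\|\le(1+1/\ell)\sqrt d$, except with probability $ne^{-\ell^2/2}$.

The unit sphere has a $(1/d)$-net of at most $(3d)^d$ points. At each of them, $\max_ig_i^\top x<t$ has probability at most $e^{-d^2}$. For large $n$, we can therefore fix spanning vectors $g_i$ that obey the norm bound and satisfy
\[
\max_ig_i^\top x\ge t-2/\sqrt d\qquad\text{for every unit vector }x.
\]
Let $\Psi'$ be the Gram matrix of the vectors $g_i/\sqrt d$. A centered vector with covariance $\Psi'$ has the form $(g_i^\top z)_i$ with $\E\|z\|^2=1$. The support of $z$ contains a point $z'$ with $\|z'\|\ge1$. Taking $x=-z'/\|z'\|$ shows that every $a\in\cA(\Psi')$ has $\max_ia_i\ge t-2/\sqrt d$.

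Hence $K:=(t-3/\sqrt d)\mathbf 1\notin\cA(\Psi')$. By Proposition~\ref{prop:moments}, also $K\notin\cA(\Psi)$ for $\Psi=\Psi'+\delta\Id$ with small $\delta>0$, and we may require $\sqrt{\Psi_{ii}}\le1+2/\ell$. The problem \eqref{eq:test} with this $K$, $\mu=0$, and $G=\Id$ has the stated margin. Theorem~\ref{thm:value} gives $\widehat V^\Psi>V^\Psi$.\qed

\end{document}
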